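# Minimax Rates for Adversarially Robust Halfspaces with a Margin Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A halfspace with margin $r+\delta$ withstands attacks of radius $r$. Existing guarantees for learning such a robust classifier in high dimension grow as $\delta^{-2}$. We determine the minimax rates for data and attacks in $\ell_p^d$, for every $1\le p\le\infty$. For $p\ge2$, the realizable and agnostic rates are $K/n$ and $\sqrt{K/n}$ up to universal constants, where
$$K=\min\Big\{\frac{p}{\delta(r+\delta)},\ \frac{\log(1+d\delta^2)}{\delta^2}\Big\}.$$
For $1<p<2$, the same rates hold with $K=\min\{d,\ \delta^{-1/(p-1)}/(r+\delta)\}$ and constants depending on $p$. A positive attack radius therefore removes one power of $1/\delta$ whenever $1<p<\infty$, and removes none at $p=\infty$. For $p\ge2$, the minimum-norm empirical minimizer of the adversarial ramp loss attains the agnostic rate, also in excess ramp risk. Uniform convergence cannot give this guarantee, and other empirical minimizers can fail it. The lower bounds apply to all learners, including improper ones.

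## 1 Introduction

The cost of robust linear classification depends on how far the margin exceeds the attack radius. When the two coincide, Bhattacharjee, Jha and Chaudhuri [6] show that every learner can suffer robust error $\Omega(d/n)$, even on well-separated data. With a Euclidean gap $\delta$ between them, they obtain $O(1/(\delta^2n))$. Diakonikolas, Kane and Manurangsi [8] study the agnostic problem with the same gap. Their learners use $O(p/(\delta^2\epsilon^2))$ examples for $2\le p<\infty$ and $O(\log d/(\delta^2\epsilon^2))$ for $p=\infty$. These results leave the optimal dependence on the gap open.

The quadratic dependence is correct for uniform convergence. For learning, it is correct only in some regimes. Every observation that matters to a robust fit has margin at least $r$. This bounds the total Lagrange multiplier of a minimum-norm fit by $1/r$, and curvature of the norm ball then confines the fit to a small set. The paper has three main results:

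1. **Minimax rates for every $p$.** Upper and lower bounds match jointly in sample size, dimension, attack radius and gap, with no logarithmic loss. For $p\ge2$ they also match in $p$ (Theorem 1).
2. **Optimality of ramp fitting.** For any norm with a smooth square, the minimum-norm empirical ramp minimizer has excess ramp risk $O(1/\sqrt{\delta(r+\delta)n})$. The same loss is used for learner and comparator (Theorem 2).
3. **Separation from uniform convergence.** Another exact minimizer of the same objective can need a factor of order $r/\delta$ more data (Proposition 2).

**Related Work.** Cullina et al. [7] show that the robust loss class of halfspaces has VC dimension $O(d)$. Adversarial Rademacher bounds [3, 22] are uniform over the class and carry a factor $1/\delta$ when applied to a ramp of width $\delta$. Comparison with a benchmark at a larger radius is called tolerant robust learning in [2]. Our model is that of [8], without their multiplicative slack in the error.

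The closest geometric antecedent is the analysis of Gilbert's algorithm [10] by Gärtner and Jaggi [9], which gives Euclidean coresets of size $O(1/(\delta(r+\delta)))$. Combined with sample compression, such coresets imply our Euclidean upper bounds on robust error up to logarithms. That argument does not give the sharp agnostic rate, the ramp-risk rate, or the statistical lower bounds. The quantity $\delta^{-2}\log(1+d\delta^2)$ is familiar from shattering estimates without attacks [18].

Wang, Wang and Chen [21] study adversarial ramp fitting for Gaussian data in fixed dimension. They express the curvature at the population optimum through the mean score in the active window, which is positive because active scores exceed the attack radius. Equation (9) below is a deterministic counterpart of that relation. Other borrowed tools are credited where they are used.

## 2 Model and Minimax Rates

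Let $1/p+1/q=1$, and write $\|\cdot\|=\|\cdot\|_p$, $\|\cdot\|_*=\|\cdot\|_q$ and $\mathcal W=\{w\in\mathbb R^d:\|w\|_*\le1\}$. The pair $(X,Y)$ has an arbitrary law $P$ with $\|X\|\le1$ and $Y\in\{-1,1\}$. Put $Z=YX$, and let $P_n$ denote the average over $n$ iid observations. Constants $C$ are universal unless stated otherwise.

Fix an attack radius $r\ge0$ and a gap $\delta>0$, and set $\gamma=r+\delta$. The robust error of a classifier $h$ and the benchmark are
$$\operatorname{err}(h)=P\{h(X+u)\ne Y\text{ for some }\|u\|\le r\},\qquad \mathrm{OPT}=\min_{w\in\mathcal W}P\{\langle w,Z\rangle<\gamma\}.$$
The minimum exists by lower semicontinuity. Up to ties, $\mathrm{OPT}$ is the best robust error of a halfspace at radius $\gamma$. We identify $w$ with $\operatorname{sign}\langle w,\cdot\rangle$, where $\operatorname{sign}0=0$, so that $\operatorname{err}(w)=P\{\langle w,Z\rangle\le r\|w\|_*\}$.

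Define
$$f_w(z)=\min\{1,(\gamma-\langle w,z\rangle)_+/\delta\},\qquad R(w)=Pf_w,\qquad R^\star=\min_{\mathcal W}R.$$
For unit $w$, this is the ramp loss of width $\delta$ at the worst perturbation of the input. Scaling a nonzero $w\in\mathcal W$ to the sphere preserves the classifier and cannot increase $f_w$, as in [21, Proposition 1]. We may therefore work on the ball. Directly from the definitions,
$$\operatorname{err}(w)-\mathrm{OPT}\le R(w)-R^\star\qquad(w\in\mathcal W).\tag{1}$$

The rates are governed by $K=\min\{M,D\}$, where
$$(M,D)=\begin{cases}\Big(\dfrac{p}{\gamma\delta},\ \dfrac{\log(1+d\delta^2)}{\delta^2}\Big),&2\le p\le\infty,\\[2ex] \Big(\dfrac1{\gamma\delta^{q-1}},\ d\Big),&1\le p<2.\end{cases}\tag{2}$$
Here $M=\infty$ for $p\in\{1,\infty\}$.

**Theorem 1 (Minimax Rates).** *Let $d\ge2$, $\gamma\le1/4$ and $n\ge1$. With infima over all learners, possibly randomized and improper,*
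$$\inf_{\hat h}\sup_{P:\,\mathrm{OPT}=0}\mathbb E\operatorname{err}(\hat h)\asymp\min\{1,K/n\},\tag{3}$$
$$\inf_{\hat h}\sup_P\big\{\mathbb E\operatorname{err}(\hat h)-\mathrm{OPT}\big\}\asymp\min\{1,\sqrt{K/n}\}.\tag{4}$$
*For $p\ge2$, the infimum over $\mathcal W$-valued estimators also satisfies*
$$\inf_{\hat w}\sup_P\big\{\mathbb ER(\hat w)-R^\star\big\}\asymp\min\{1,\sqrt{K/n}\},\tag{5}$$
*and a minimum-norm minimizer of $P_nf_w$ over $\mathcal W$ attains (4) and (5). The implied constants are universal for $p\ge2$ and depend only on $p$ for $p<2$.*

Under these assumptions $1\le K\le D\le d$. For $p\ge2$, the two terms of $K$ cross at $p=(\gamma/\delta)\log(1+d\delta^2)$. Hence the customary replacement of $\ell_\infty$ by $\ell_{\log d}$ changes the rate when the dimension is large and $\delta\ll r$.

Sections 3–5 prove the upper bounds, and Section 6 proves the lower bounds.

## 3 Minimum-Norm Ramp Fitting

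In this section and the next, $\|\cdot\|$ may be any norm on $\mathbb R^d$ for which $\Psi=\frac12\|\cdot\|^2$ is differentiable and
$$\Psi(g+u)\le\Psi(g)+\langle\nabla\Psi(g),u\rangle+\tfrac\kappa2\|u\|^2.\tag{6}$$
For $\ell_p$ with $2\le p<\infty$, this holds with $\kappa=p-1$ [4]. Equivalently, $\Psi^*=\frac12\|\cdot\|_*^2$ is $1/\kappa$-strongly convex with respect to $\|\cdot\|_*$ [14]. Iterating (6) gives, for independent centered random vectors $u_l$,
$$\mathbb E\Psi\Big(g+\sum_lu_l\Big)\le\Psi(g)+\frac\kappa2\sum_l\mathbb E\|u_l\|^2.\tag{7}$$

The first lemma uses the classical leave-one-out argument for support vector machines; see [13].

**Lemma 1 (Multipliers).** *Let $\|z_i\|\le1$ and $t_i\ge\tau>0$ for $i\le m$. Suppose the constraints $\langle v,z_i\rangle\ge t_i$ are feasible in $\mathcal W$. Let $v$ be their minimum-norm solution, and let $v^{(i)}$ be the minimum-norm solution without constraint $i$. Then $v=\nabla\Psi(g)$ for some $g\in\tau^{-1}\operatorname{conv}\{0,z_1,\dots,z_m\}$, and*
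$$\sum_{i\le m}\big(t_i-\langle v^{(i)},z_i\rangle\big)_+\le\kappa/\tau.\tag{8}$$

*Proof.* The solutions are unique by strong convexity. Since the constraints are linear, there are multipliers $\alpha_i\ge0$ with $g=\sum_i\alpha_iz_i\in\partial\Psi^*(v)$ and $\alpha_i(\langle v,z_i\rangle-t_i)=0$. Thus $v=\nabla\Psi(g)$ and
$$\tau\sum_i\alpha_i\le\sum_i\alpha_it_i=\langle v,g\rangle=\|v\|_*^2\le1.\tag{9}$$
This proves the first assertion.

Suppose $\xi=t_i-\langle v^{(i)},z_i\rangle>0$. Then $\|v-v^{(i)}\|_*\ge\xi$. Because $v$ is feasible for the smaller problem,
$$\Psi^*(v)\ge\Psi^*(v^{(i)})+\xi^2/(2\kappa).$$
Strong convexity at $v$ gives
$$\Psi^*(v^{(i)})\ge\Psi^*(v)+\sum_j\alpha_j\big(\langle v^{(i)},z_j\rangle-t_j\big)+\frac{\xi^2}{2\kappa}\ge\Psi^*(v)-\alpha_i\xi+\frac{\xi^2}{2\kappa}.$$
Adding the two inequalities yields $\xi\le\kappa\alpha_i$. Sum over $i$ and use (9). ∎

For a function class $\mathcal H$ and independent uniform signs $\varepsilon_i$, define
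$$\rho_n(\mathcal H)=\sup_{m\le n}\ \sup_{\|z_i\|\le1}\ \mathbb E\sup_{h\in\mathcal H}\sum_{i\le m}\varepsilon_ih(z_i).$$
For $r>0$, an integer $k\ge1$ and a center $c\in\mathbb R^d$, define the cell
$$U_k(c)=\big\{v:\Psi^*(v)+\Psi(c)-\langle v,c\rangle\le2\kappa/(r^2k)\big\}.$$

**Lemma 2 (Cells).**

*(a) If $\|z_i\|\le1$ and $v=\nabla\Psi(g)$ with $g\in r^{-1}\operatorname{conv}\{0,z_1,\dots,z_m\}$, then $v\in U_k(c)$ for some*
$$c=(\zeta_1+\dots+\zeta_k)/(rk),\qquad\zeta_l\in\{0,z_1,\dots,z_m\}.\tag{10}$$

*(b) For every $c$, we have $\rho_n(\{f_v:v\in U_k(c)\})\le\dfrac{2\kappa}{r\delta}\sqrt{n/k}$.*

*Proof.* For (a), we use Maurey's sampling argument [20]. Draw the $\zeta_l$ independently with mean $rg$. Then $\mathbb Ec=g$, and (7) gives $\mathbb E\Psi(c)\le\Psi(g)+2\kappa/(r^2k)$. Since $\Psi^*(v)+\Psi(g)=\langle v,g\rangle$, the inequality defining the cell holds in expectation. It therefore holds for some draw.

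For (b), put $S=\sum_i\varepsilon_iz_i$. For $v\in U_k(c)$ and $\theta>0$, the Fenchel–Young inequality gives
$$\theta\langle v,S\rangle\le\Psi^*(v)+\Psi(c+\theta S)-\langle v,c\rangle\le\frac{2\kappa}{r^2k}+\Psi(c+\theta S)-\Psi(c).$$
By (7), the last difference has mean at most $\kappa\theta^2n/2$. Optimizing $\theta$ gives $\mathbb E\sup_v\langle v,S\rangle\le(2\kappa/r)\sqrt{n/k}$. The ramp is $1/\delta$-Lipschitz, so contraction completes the proof. ∎

**Theorem 2 (Excess Ramp Risk).** *Assume (6). Let $\hat w$ be a measurable choice of minimum norm among the minimizers of $P_nf_w$ over $\mathcal W$. For every $P$ and $0<\beta<1$, with probability at least $1-\beta$,*
$$R(\hat w)-R^\star\le C\sqrt{\frac{\kappa/(\gamma\delta)+\log(2/\beta)}{n}}.\tag{11}$$
*If $\mathrm{OPT}=0$, then $\hat w$ is the maximum-margin classifier and*
$$\mathbb ER(\hat w)\le\frac{\kappa}{\gamma\delta(n+1)}.\tag{12}$$

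Integrating (11) gives expected excess risk at most $C\sqrt{\kappa/(\gamma\delta n)}$.

## 4 Proof of Theorem 2

A union bound over all centers (10) built from the full sample would lose a logarithm. We avoid it by approximating $\hat w$ from subsamples of increasing size and chaining the approximations.

**Offset Concentration.** The next lemma uses offset symmetrization in the style of [16].

**Lemma 3.** *Let $\mathcal H_1,\dots,\mathcal H_N$ be classes of $[-1,1]$-valued functions. Each may depend on the observations in its own fixed set of at most $k$ indices. Suppose that $\rho_n(\mathcal H_a)\le\rho$ always holds. For $0<\lambda\le1$, put*
$$G=n\max_a\sup_{h\in\mathcal H_a}\big\{(P-P_n)h-\lambda P_n|h|\big\}.$$
*Then $\mathbb E\exp\{\lambda(G-4\rho-2k)/64\}\le N$. In particular, $\mathbb EG\le4\rho+2k+64\lambda^{-1}\log N$.*

*Proof.* Maurey's convex infimum-convolution inequality [17, Theorem 3] states, for uniform signs and convex $F$, that
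$$\mathbb E\exp\Big(\inf_y\{F(y)+\|\varepsilon-y\|_2^2/16\}\Big)\cdot\mathbb Ee^{-F(\varepsilon)}\le1.$$
Take $F(y)=\sup_{a\in A}\langle a,y\rangle$ for a bounded set $A$. Completing the square and applying Jensen's inequality gives
$$\mathbb E\exp\sup_{a\in A}\{\langle a,\varepsilon\rangle-4\|a\|_2^2\}\le\exp\mathbb E\sup_{a\in A}\langle a,\varepsilon\rangle.\tag{13}$$

The exponential of a maximum is at most the sum of the exponentials, so we may take $N=1$. Condition on the observations defining the class. Each contributes at most $2$ to $G$. Let $G'$ be the supremum of the sum over the remaining indices.

Set $\mu=\lambda/2$, $\theta=\lambda/64$ and $\tilde h=h+\mu|h|$. Then
$$Ph-h-\lambda|h|=P\tilde h-\tilde h-\mu(P|h|+|h|).$$
Introduce independent copies $Z_i'$, and put $b_i=\tilde h(Z_i')-\tilde h(Z_i)$ and $s_i=|h(Z_i')|+|h(Z_i)|$. Jensen's inequality and symmetrization give
$$\mathbb Ee^{\theta G'}\le\mathbb E\exp\sup_h\sum_i(\theta\varepsilon_ib_i-\theta\mu s_i).$$
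Since $b_i^2\le8s_i$ and $\mu=32\theta$, we have $\theta\mu s_i\ge4\theta^2b_i^2$. Apply (13) conditionally on both samples. The map $t\mapsto t+\mu|t|$ is $2$-Lipschitz, so contraction gives $\mathbb E_\varepsilon\sup_h\sum_i\varepsilon_ib_i\le4\rho$. Hence $\mathbb Ee^{\theta G'}\le e^{4\theta\rho}$. ∎

**Reduction.** If $r<\delta$, contraction and (7) give
$$\rho_n(\{f_w:w\in\mathcal W\})\le\sqrt{\kappa n}/\delta\le\sqrt{2\kappa n/(\gamma\delta)}.$$
The usual Rademacher bound then proves (11). Assume from now on that $r\ge\delta$, so $r\ge\gamma/2$. Put
$$L=\lceil\kappa/(r\delta)+\log(2/\beta)\rceil.$$
We may assume $n>L$, since otherwise (11) is trivial.

**Subsample Approximation.** Fix the sample. To each index with $\langle\hat w,Z_i\rangle>r$, attach the constraint
$$\langle v,Z_i\rangle\ge t_i:=\min\{\langle\hat w,Z_i\rangle,\gamma\}.$$
For such an index, $(f_v-f_{\hat w})_+(Z_i)\le(t_i-\langle v,Z_i\rangle)_+/\delta$. The other indices carry no constraint. For them $f_{\hat w}(Z_i)=1$, so $(f_v-f_{\hat w})_+(Z_i)=0$.

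Let $\pi$ be an independent uniform permutation. Let $w_m$ be the minimum-norm solution of the constraints attached to $\pi(1),\dots,\pi(m)$. Since $\hat w$ is feasible, $\|w_m\|_*\le\|\hat w\|_*$. The vector $w_n$ is itself an empirical minimizer. The minimum-norm choice of $\hat w$ and uniqueness of $w_n$ therefore give $w_n=\hat w$.

The first $m$ positions contribute nothing to $P_n(f_{w_m}-f_{\hat w})_+$. For $i>m$, condition on the set $\{\pi(1),\dots,\pi(m),\pi(i)\}$. The index $\pi(i)$ is uniform in this set, so (8) with $\tau=r$ gives
$$\mathbb E_\pi P_n(f_{w_m}-f_{\hat w})_+\le\frac{\kappa}{r\delta(m+1)}\le\frac Lm.$$
Empirical optimality makes this bound two-sided. Indeed $P_n(f_{w_m}-f_{\hat w})\ge0$, and hence
$$\mathbb E_\pi P_n|f_{w_m}-f_{\hat w}|\le2L/m.\tag{14}$$

**Chaining.** Let $J$ be the least integer with $8^JL\ge n$. For $0\le j\le J$, put
$$m_j=\min\{n,8^jL\},\qquad k_j=2^jL,\qquad\lambda_j=\min\{1,4^j\sqrt{L/n}\}.$$
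Set $h_0=f_{w_{m_0}}$ and $h_j=f_{w_{m_j}}-f_{w_{m_{j-1}}}$ for $j\ge1$. Then $f_{\hat w}=\sum_jh_j$. By (14), every sample satisfies
$$\mathbb E_\pi P_n|h_j|\le32\cdot8^{-j}.\tag{15}$$

By Lemmas 1 and 2(a), $w_{m_j}$ lies in a cell $U_{k_j}(c)$ whose center is built from the first $m_j$ permuted observations. These centers are indexed by at most
$$\binom{m_j+k_j}{k_j}\le\big(e(1+4^j)\big)^{k_j}$$
multisets of positions. Thus $h_j$ belongs to one of $N_j$ classes, indexed by a cell when $j=0$ and by a pair of cells when $j\ge1$. Here $\log N_j\le4(j+1)2^jL$. Each class depends on at most $2k_j$ positions. By Lemma 2(b), each has $\rho_n\le5\cdot2^{-j/2}\sqrt{nL}$.

The permuted sample is iid, so Lemma 3 applies to these classes with $\lambda=\lambda_j$. Call the resulting variable $G_j$. By Jensen's inequality, its exponential moment bound also holds for $\mathbb E_\pi G_j$. Apply Markov's inequality with failure probability $\beta2^{-j-2}$ at level $j$. With probability at least $1-\beta/2$, for all $j$,
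$$\mathbb E_\pi G_j\le C\big\{2^{-j/2}\sqrt{nL}+(j+1)2^jL/\lambda_j\big\}.\tag{16}$$

For every permutation,
$$(P-P_n)f_{\hat w}\le\sum_{j=0}^J\big\{\lambda_jP_n|h_j|+G_j/n\big\}.$$
The left side does not depend on $\pi$. Average over $\pi$, and use (15), (16) and $\lambda_j^{-1}\le1+4^{-j}\sqrt{n/L}$. This gives
$$(P-P_n)f_{\hat w}\le C\sqrt{\frac Ln}\sum_{j\ge0}\big\{2^{-j/2}+(j+1)2^{-j}\big\}+C(J+1)2^J\frac Ln.$$
Since $(J+1)2^J\le C8^{J/2}$ and $8^J<8n/L$, the right side is at most $C\sqrt{L/n}$.

For a population minimizer $w^\star$, Hoeffding's inequality gives $(P_n-P)f_{w^\star}\le\sqrt{L/n}$ with probability at least $1-\beta/2$. Together with $P_nf_{\hat w}\le P_nf_{w^\star}$, this proves (11).

**Realizable Case.** Let $r\ge0$ be arbitrary and $\mathrm{OPT}=0$. Almost surely, $\hat w$ is the minimum-norm solution of $\langle v,Z_i\rangle\ge\gamma$, $i\le n$. Apply (8) to $n+1$ observations with $\tau=\gamma$. Exchangeability and $f_v(z)\le(\gamma-\langle v,z\rangle)_+/\delta$ give (12). ∎

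## 5 Upper Bounds for Every $p$

We return to $\ell_p^d$ under the assumptions of Theorem 1. Theorem 2 and (1) give the bounds in terms of $M$ for $2\le p<\infty$. It remains to treat $D$ for all $p$, and $M$ for $1<p<2$.

### 5.1 The Dimension Term

**Lemma 4.** *For every $P$, we have $\mathbb E\sup_{w\in\mathcal W}(P-P_n)f_w\le C\sqrt{D/n}$.*

*Proof.* Write $f_w(z)=\int_0^1\mathbf 1\{\langle w,z\rangle<\gamma-\delta u\}\,du$. The VC inequality for affine halfspaces bounds the expected supremum by $C\sqrt{d/n}$. This suffices when $p<2$ or $d\delta^2<1$.

Otherwise, let $s=\lceil\delta^{-2}\rceil\le d$. Round each coordinate of $w$ toward zero to a multiple of $s^{-1/q}$. Then $w=s^{-1/q}a+u$ with $a\in\mathbb Z^d$ and
$$\|a\|_1\le\|a\|_q^q\le s,\qquad\|u\|_q\le1,\qquad\|u\|_\infty\le s^{-1/q}.$$
There are at most $N=\binom{2d+s}{s}\le(3ed/s)^s$ choices of $a$, so $\log N\le CD$.

Put $S=\sum_i\varepsilon_iz_i$ and $b_j=(\sum_iz_{ij}^2)^{1/2}$. The triangle inequality in $\ell_{p/2}$ gives $\|b\|_p\le\sqrt n$. For $t\ge1$, the subgaussian tail of $S_j$ gives $\mathbb E(|S_j|-tb_j)_+\le2b_je^{-t^2/2}$. Therefore
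$$\mathbb E\sup_u\langle u,S\rangle\le t\|b\|_p+2s^{-1/q}\|b\|_1e^{-t^2/2}\le\sqrt n\,\big\{t+2(d/s)^{1/q}e^{-t^2/2}\big\}.$$
Take $t^2=2\log(ed/s)$. By contraction, the losses with a fixed $a$ have $\rho_n\le(t+1)\sqrt n/\delta\le C\sqrt{nD}$. If $n\ge D$, apply Lemma 3 with $k=0$ and $\lambda=\sqrt{D/n}$. If $n<D$, the claim is trivial. ∎

Hence every empirical ramp minimizer has expected excess ramp risk at most $C\sqrt{D/n}$. For the realizable rate we take a majority vote, following the moment method of [1, 11].

**Corollary 1.** *If $\mathrm{OPT}=0$, the majority vote of five empirical ramp minimizers, fitted to independent samples of size $m$, has expected robust error at most $CD/m$.*

*Proof.* For one such fit $\hat w$, put $\vartheta(z)=\mathbb P\{\langle\hat w,z\rangle\le r\}$. Suppose $A=\{\vartheta>t\}$ has mass $\mu>0$, and let $N_A$ count the observations in $A$. Given their indices, these observations are iid from $P(\cdot\mid A)$, and $f_{\hat w}$ vanishes on them. Apply Lemma 4 to this conditional law. Using $D\ge1$ and $\mathbb E(N_A+1)^{-1}\le1/(m\mu)$, we obtain
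$$t\le\mathbb E\,P(f_{\hat w}\mid A)\le C\,\mathbb E\sqrt{D/(N_A+1)}\le C\sqrt{D/(m\mu)}.$$
Thus $P\{\vartheta>t\}\le CD/(mt^2)$. Integration against $3t^2\,dt$ on $[0,1]$ gives $P\vartheta^3\le CD/m$.

The vote is correct on the whole attack ball unless at least three fits have margin at most $r$. At a given $z$, this has probability at most $10\vartheta(z)^3$. ∎

### 5.2 The Curvature Term below $p=2$

Consider an online learner that holds $w\in\mathcal W$ and makes a *mistake* on $z$ when $\langle w,z\rangle\le r$. The next lemma adapts the Gilbert and Frank–Wolfe analysis [9, 10] to $\ell_p$.

**Lemma 5 (Mistake Bound).** *For $1<p<\infty$, there is a deterministic learner, updating only on mistakes, with the following property. On any sequence with $\|z\|\le1$ and $\langle w^\star,z\rangle\ge\gamma$ for a common $w^\star\in\mathcal W$, it makes at most $8M$ mistakes if $p\ge2$ and at most $16^{q-1}M$ mistakes if $p<2$.*

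*Proof.* Let $(s,\kappa)=(2,p-1)$ for $p\ge2$ and $(s,\kappa)=(p,2)$ for $p<2$. For $g\neq0$, let $w(g)$ be the unit dual vector with $\langle w(g),g\rangle=\|g\|$, and put $w(0)=0$. Then
$$\|g+u\|^s\le\|g\|^s+s\|g\|^{s-1}\langle w(g),u\rangle+\kappa\|u\|^s.\tag{17}$$
For $p\ge2$ this is (6). For $p<2$ it follows coordinatewise, because $|x|^{p-1}\operatorname{sign}x$ is $(p-1)$-Hölder with constant at most $2$.

Start with $w=0$, and let $g_1$ be the first mistake. After $t$ mistakes, hold $w(g_t)$. On the next mistake $z$, set
$$g_{t+1}=g_t+\eta_t(z-g_t),\qquad\eta_t=2/(t+3).$$
Each $g_t$ is a convex combination of examples, so $\gamma\le\|g_t\|\le1$.

Put $y_t=\|g_t\|-r\ge\delta$ and $A=2\kappa\gamma^{1-s}\ge2$. At a mistake, $\langle w(g_t),z-g_t\rangle\le-y_t$. Inequality (17), concavity of $x^{1/s}$ and $2^s/s\le2$ give
$$y_{t+1}\le(1-\eta_t)y_t+A\eta_t^s.$$
Consequently,
$$(t+2)(t+3)y_{t+1}\le(t+1)(t+2)y_t+4A(t+2)^{2-s}.$$
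Sum this inequality and use $6y_1\le4A$. After $T$ mistakes, $\delta\le y_T\le4A(T+1)^{1-s}$. Hence $T\le(8\kappa/\delta)^{1/(s-1)}/\gamma$. ∎

Let $M_0$ be this mistake bound, rounded up. When $\mathrm{OPT}=0$, the hypothesis held before a uniformly chosen round has expected robust error at most $M_0/n$.

For agnostic data, we list the learner's outputs on subsequences, as in [5, 12]. Selecting along a chain of such lists avoids the logarithm incurred by a single list.

**Proposition 1.** *Given $2n$ observations, some halfspace-valued learner satisfies $\mathbb E\operatorname{err}(\hat w)\le\mathrm{OPT}+C\sqrt{M_0/n}$ for every $P$.*

*Proof.* Assume $n\ge M_0$, and let $J$ be the largest integer with $4^JM_0\le n$. Let $P_n$ refer to the second half of the sample.

For $0\le j\le J$, run the online learner on every subsequence of at most $M_0$ of the first $4^jM_0$ observations. Let $\mathcal F_j$ contain the losses $\mathbf 1\{\langle w,\cdot\rangle\le r\}$ of the outputs. Then $|\mathcal F_j|\le(e4^j)^{M_0}$. Put $\lambda_j=2^{j-2}\sqrt{M_0/n}$, so that $\sum_{j\le J}\lambda_j\le1/2$.

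Choose $I\le J$ and $\ell_j\in\mathcal F_j$, $j\le I$, to minimize the score
$$P_n\ell_I+\sum_{j=0}^I\lambda_jP_n|\ell_j-\ell_{j-1}|,\qquad\ell_{-1}=0.$$
Output a halfspace whose loss is $\ell_I$.

Condition on the first half. At each level, apply Lemma 3 with $\rho=k=0$ to the possible increments together with the zero function. Telescoping shows that $\mathbb EP\ell_I$ exceeds the expected minimum score by at most
$$C\sum_{j\le J}\frac{(j+1)M_0}{n\lambda_j}\le C\sqrt{M_0/n}.$$

It remains to exhibit a chain with small score. Let $w^\star$ attain $\mathrm{OPT}$, and put $\ell^\star=\mathbf 1\{\langle w^\star,\cdot\rangle<\gamma\}$. Run the online learner on the first half, skipping observations with $\ell^\star=1$. Let $\ell^{(t)}$ be its loss function before observation $t$. Lemma 5 gives
$$\sum_{t\le4^jM_0}\mathbb EP(\ell^{(t)}-\ell^\star)_+\le M_0.$$
Each $\ell^{(t)}$ in this sum belongs to $\mathcal F_j$. Hence there are $\ell_j\in\mathcal F_j$, depending only on the first half, for which $u_j=P_n(\ell_j-\ell^\star)_+$ has mean at most $4^{-j}$.

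Stop this chain at an index $I$ minimizing $P_n\ell_j$ over $j\le J$, and put $a=P_n(\ell^\star-\ell_I)$. Then $a\ge-u_J$, and for every $j\le J$,
$$P_n|\ell_j-\ell^\star|=2u_j+P_n(\ell^\star-\ell_j)\le2u_j+a.$$
The score of the stopped chain is therefore at most
$$P_n\ell^\star+\lambda_0-a\Big(1-2\sum_{j=1}^J\lambda_j\Big)+2\sum_{j=1}^J\lambda_j(u_j+u_{j-1}).$$
The factor in parentheses lies in $[0,1]$, so the term involving $a$ is at most $u_J$. Since $4^{-J}<4M_0/n$, the expected score is at most $\mathrm{OPT}+C\sqrt{M_0/n}$. ∎

Choosing the learner according to the smaller of $M$ and $D$ proves the upper bounds of Theorem 1.

## 6 Lower Bounds and Separation

We use a form of robust shattering [19]. A *$k$-configuration* consists of vectors $e,a_1,\dots,a_k$ with $\|e\|\le1$ and $\|a_i\|\le1/2$, such that every $\sigma\in\{-1,1\}^k$ admits $w_\sigma\in\mathcal W$ with
$$\langle w_\sigma,e\rangle\ge\gamma,\qquad\langle w_\sigma,re+\sigma_ia_i\rangle\ge\gamma\quad(i\le k).$$
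It suffices to find vectors $u_\sigma$ with
$$\langle u_\sigma,e\rangle=1,\qquad\langle u_\sigma,a_i\rangle=2\delta\sigma_i,\qquad\|u_\sigma\|_*\le1+\delta/\gamma.\tag{18}$$
Indeed, $w_\sigma=u_\sigma/(1+\delta/\gamma)$ then works, because $r+2\delta=\gamma(1+\delta/\gamma)$.

**Lemma 6 (Reduction to Testing).** *If a $k$-configuration exists, the left sides of (3) and (4) are at least $\frac18\min\{1,k/n\}$ and $\frac1{16}\min\{1,\sqrt{k/n}\}$, respectively.*

*Proof.* The labeled example $(a_i+yre,y)$ has its input in the unit ball and has signed version $re+ya_i$. The adversary can move it to $a_i$. Thus any classifier with $h(a_i)\ne y$ makes a robust error on it. Draw $\sigma$ uniformly, and reveal the index $i$ of each observation to the learner.

For (3), give mass $\mu=\min\{1/k,1/(2n)\}$ to each $(a_i+\sigma_ire,\sigma_i)$, and the remaining mass to $(e,1)$. Then $\mathrm{OPT}=0$. Index $i$ is absent from the sample with probability at least $1/2$. In that case $\hat h(a_i)\neq\sigma_i$ with conditional probability at least $1/2$. The expected error is therefore at least $k\mu/4$.

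For (4), put $\alpha=\frac14\min\{1,\sqrt{k/n}\}$. Draw $i$ uniformly, let $Y=\sigma_i$ with probability $(1+\alpha)/2$, and set $X=a_i+Yre$. Then $\mathrm{OPT}\le(1-\alpha)/2$, and
$$\operatorname{err}(h)-\mathrm{OPT}\ge\frac\alpha k\sum_i\mathbf 1\{h(a_i)\ne\sigma_i\}.$$
Two sample laws whose sign vectors differ in one coordinate have Kullback–Leibler divergence at most $4n\alpha^2/k\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Each indicator therefore has mean at least $1/4$. ∎

**Lemma 7 (Large Configurations).** *A $k$-configuration exists with $k\ge cK$. The constant $c>0$ is universal for $p\ge2$ and depends only on $p$ for $p<2$.*

*Proof.* Write $\mathbf e_0,\dots,\mathbf e_{d-1}$ for the coordinate vectors. A $1$-configuration always exists: take $e=\mathbf e_0$, $a_1=\mathbf e_1/2$ and $w_\sigma=(\mathbf e_0+\sigma\mathbf e_1)/2$. We use it whenever a construction below would have size zero.

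*The case $p<2$.* Take $e=\mathbf e_0$, $a_i=\mathbf e_i/2$ and $u_\sigma=\mathbf e_0+4\delta\sum_{i=1}^k\sigma_i\mathbf e_i$. For $p=1$, (18) holds with $k=d-1$. For $p>1$, we have $\|u_\sigma\|_q\le1+k(4\delta)^q$. Thus (18) holds with $k=\min\{d-1,\lfloor4^{-q}M\rfloor\}$.

*The case $p\ge2$: one block.* We begin with a Kashin-type construction [15]. Let $B=\max\{1,\lfloor1/(256\delta^2)\rfloor\}$, so that $1/(512\delta^2)\le B\le\delta^{-2}$. Fix $1\le m\le B$, and draw $b_1,\dots,b_{64m}$ independently and uniformly from $\{-1,1\}^m$.

For a Euclidean unit vector $x$, the fourth-moment bound gives $\mathbb E|\langle x,b_1\rangle|\ge1/\sqrt3$. Symmetrization and contraction give
$$\mathbb E\sup_{\|x\|_2=1}\Big\{\mathbb E|\langle x,b_1\rangle|-\operatorname{avg}_j|\langle x,b_j\rangle|\Big\}\le2\sqrt{\frac m{64m}}=\frac14.$$
We can therefore fix a draw with $\operatorname{avg}_j|\langle x,b_j\rangle|\ge\|x\|_2/4$ for all $x$. The left side is the support function of the convex set $\{\operatorname{avg}_j\theta(j)b_j:\|\theta\|_\infty\le1\}$. This set thus contains the Euclidean ball of radius $1/4$. For each $\sigma\in\{-1,1\}^m$, it follows that some $\theta$ satisfies
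$$\operatorname{avg}_j\theta(j)b_j=4\delta\sigma,\qquad\|\theta\|_\infty\le\min\{1,16\delta\sqrt m\}.\tag{19}$$
For $m\ge2$, the bound by $1$ follows from $m\le B$. For $m=1$, take $\theta(j)=4\delta\sigma b_j$.

*Combining blocks.* Let $\Omega=\{1,\dots,64m\}\times\{-1,1\}^t$ have size $N=64m2^t$. Suppose $N\le d$, and identify $\Omega$ with a set of coordinates. For $\sigma\in\{-1,1\}^{m\times t}$, choose $\theta_l$ by (19) for the $l$th column. Define
$$F_\sigma(j,\omega)=\prod_{l\le t}\big(1+\omega_l\theta_l(j)\big)\ge0,$$
$$e=N^{-1/p}\mathbf 1,\qquad a_{il}(j,\omega)=\tfrac12N^{-1/p}b_j(i)\,\omega_l,\qquad u_\sigma=N^{-1/q}F_\sigma.$$
Averaging first over $\omega$ gives $\langle u_\sigma,e\rangle=\operatorname{avg}F_\sigma=1$ and $\langle u_\sigma,a_{il}\rangle=2\delta\sigma_{il}$. It also gives
$$\operatorname{avg}F_\sigma^2=\operatorname{avg}_j\prod_l\big(1+\theta_l(j)^2\big)\le\exp(256\delta^2mt).$$
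Since $0\le q-1\le1$, Jensen's inequality under the density $F_\sigma$ gives $\operatorname{avg}F_\sigma^q\le(\operatorname{avg}F_\sigma^2)^{q-1}$. Hence
$$\|u_\sigma\|_q\le\exp(256\delta^2mt/p).$$
If $mt\le M/512$, this is at most $\exp(\delta/(2\gamma))\le1+\delta/\gamma$. Then (18) holds with $k=mt$.

*Choice of parameters.* Let $k_0=\lfloor K/4096\rfloor$, which we may assume positive. Take $m=\min\{k_0,B\}$ and $t=\lfloor k_0/m\rfloor$. Then $k_0/2\le mt\le k_0\le M/512$.

It remains to check $N\le d$. If $k_0\le B$, then $N=128k_0\le K\le d$. Otherwise,
$$1\le t\le\frac{D}{4096B}\le\frac{\log(1+d\delta^2)}8.$$
Thus $d\delta^2\ge\exp(8t)-1\ge64\cdot2^t$, and $N\le64\cdot2^t/\delta^2\le d$. ∎

Lemmas 6 and 7 prove the lower bounds in (3) and (4). The lower bound in (5) follows from (1). This completes the proof of Theorem 1.

**Proposition 2 (Failure of Other Minimizers).** *Let $p=2$, $r\ge\delta$, $\gamma\le1/4$, $k=\lfloor1/(8\delta^2)\rfloor$ and $d\ge k+2$. The losses $f_w$ with $\|w\|_2=1$ realize every $\{0,1\}$ pattern on some $k$ points. Moreover, for each $n$ there is a law with $\mathrm{OPT}=0$ under which some unit-norm empirical ramp minimizer has expected robust error at least $\frac14\min\{1,k/n\}$.*

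*Proof.* Let $z_i=2\gamma\mathbf e_0+\mathbf e_i/2$ for $1\le i\le k$. For $S\subseteq\{1,\dots,k\}$, put
$$w_S=\frac r{2\gamma}\mathbf e_0+2\delta\sum_{i\in S}\mathbf e_i+c_S\,\mathbf e_{k+1}.$$
The first two terms have squared norm at most $3/4$, so $c_S$ can be chosen to make $w_S$ a unit vector. Its margin on $z_i$ is $\gamma$ for $i\in S$ and $r$ otherwise. This proves the first claim.

Give each $z_i$ mass $\min\{1/k,1/(2n)\}$, and put the remaining mass on $\mathbf e_0$. The vector $w=\mathbf e_0$ shows that $\mathrm{OPT}=0$. Let $S$ be the set of observed indices. Since $r/(2\gamma)\ge1/4\ge\gamma$, the vector $w_S$ has zero empirical loss. It errs on every unobserved $z_i$, and each $z_i$ is unobserved with probability at least $1/2$. ∎

At $n=k$, this minimizer has error at least $1/4$. By (12), the minimum-norm minimizer has expected error $O(\delta/r)$ on the same distribution. No bound that holds uniformly over the loss class can therefore yield Theorem 2.

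## 7 Discussion

At a fixed positive attack radius and in high dimension, the sample complexity grows as $\delta^{-1}$ for $2\le p<\infty$ and as $\delta^{-1/(p-1)}$ for $1<p<2$. At $p=\infty$ the dual ball has flat faces, and the quadratic cost is unavoidable. At $p=1$ the complexity is of order $d$ for every admissible gap. For all $p$, letting $\delta\to0$ recovers the order $d/n$ found in [6].

The results concern sample size. We do not give an efficient method for global ramp minimization, and empirical optimality is used in (14). Three questions are not settled here: the minimax excess ramp risk for $1<p<2$, the sharp interpolation between (3) and (4) when $\mathrm{OPT}$ is small, and the rates when data and attacks are bounded in different norms.
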